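# Overshooting stochastic $k$-PCA learns a scaled isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what Matrix Krasulina (Tang, 2019) learns when its learning rate $\eta$ is too large for convergence. On unit-norm data of rank $k$, the principal subspace loses stability at $\eta=2$. We show that beyond this point the iterates keep taking steps of constant size, yet all $k$ principal angles converge exponentially fast to a single value, given by $\cos2\theta=2/\eta$. This value does not depend on the data distribution, and the learned map preserves all distances between data points up to one known factor. We prove this locally for every $\eta>2$, under a necessary and sufficient condition on the data, and from a random start for isotropic data and $\eta$ up to order $\sqrt{k/\log k}$. With arbitrarily small noise, the law holds up to the noise level for every $\eta>2$ and every start.

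## 1 Introduction

Given a centered random vector $X\in\mathbb R^d$, online PCA looks for a matrix $W\in\mathbb R^{k'\times d}$ with orthonormal rows that minimizes $\mathbb E\|X-W^\top WX\|^2$, using one sample at a time. Matrix Krasulina performs the update

$$W\leftarrow W+\eta\,WX\,(X-W^\top WX)^\top \tag{1}$$

and then orthonormalizes the rows.

**Small learning rates.** Tang (2019) observed that the stochastic gradient in (1) is proportional to the residual, so that on low-rank data its variance regulates itself. This gives local exponential convergence to the principal subspace. For unit-norm data of rank $k$, that guarantee requires $\eta\le1/(k+3)$.

**Large learning rates.** Once $\eta$ is so large that the principal subspace repels the iterates, the residual stays positive and the gradient noise persists. One would then expect the error to fluctuate forever, according to a stationary law that depends on the data. Does the algorithm learn anything exactly in this regime?

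### 1.1 Our result: an exact limit beyond the stability threshold

It does. For unit-norm data in a $k$-dimensional subspace $\mathcal S$ and $\eta>2$, under the conditions of Section 3,

$$\langle W^tX,\,W^tY\rangle\;\longrightarrow\;\Big(\frac12+\frac1\eta\Big)\langle X,Y\rangle\qquad\text{for all }X,Y\in\mathcal S, \tag{2}$$

almost surely and exponentially fast. In geometric terms, the row space of $W^t$ becomes *isoclinic* to $\mathcal S$: all principal angles become equal. Every sample is then reconstructed with the same squared error $\frac12-\frac1\eta$, whether it lies along a direction of high variance or of low variance.

The reason is a second form of self-regulation. The residual damps the effective step size, and the algorithm adjusts its residuals until the effective step equals $2$ on every sample at once. Each update then acts as a reflection, which moves the subspace without changing its angles to $\mathcal S$.

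## 2 Preliminaries

**Assumptions.** Let the columns of $U\in\mathbb R^{d\times k}$ be an orthonormal basis of $\mathcal S$. Except in Theorem 3, the samples are $X^t=Ux^t$, where the $x^t$ are i.i.d. copies of a unit vector $x\in\mathbb R^k$. Data with constant squared norm $b$ reduce to this case on replacing $\eta$ by $\eta b$. We assume $k\le k'\le d-k$, so that every configuration of principal angles is possible.

**Notations.** Let $P$ be the orthogonal projector onto the row space $\hat{\mathcal S}$ of $W$, and let $\theta_1,\dots,\theta_k$ be the principal angles between $\hat{\mathcal S}$ and $\mathcal S$. The matrices

$$A=U^\top PU,\qquad B=I-A,\qquad M=A^{-1}-I$$

have eigenvalues $\cos^2\theta_i$, $\sin^2\theta_i$ and $\tan^2\theta_i$. For the next sample $X$, put

$$p=PX,\qquad r=X-p,\qquad a=\|p\|^2,\qquad\rho=\|r\|^2 .$$

When $X=Ux$, we have $a=x^\top Ax$ and $\rho=x^\top Bx=1-a$. Superscripts denote time, and $P',A',\dots$ denote values after one step. The $\sigma$-algebra $\mathcal F_t$ is generated by $W^0$ and the first $t$ samples. We write $\|\cdot\|$ for the operator norm of a matrix and $\log_+=\max(\log,0)$.

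### 2.1 Oja and Krasulina

Update (1) replaces each $w\in\hat{\mathcal S}$ by $w+\eta(X^\top w)r$. It therefore rotates the direction $p$ toward $r$ through the angle $\arctan(\eta\sqrt{a\rho})$, and for any $X\in\mathbb R^d$,

$$P'=P+\frac{\eta(pr^\top+rp^\top)+\eta^2(a\,rr^\top-\rho\,pp^\top)}{1+\eta^2a\rho}. \tag{3}$$

On low-rank data this has a simple form in terms of $M$.

**Lemma 1 (Self-damped step).** *Let $\eta>0$, $A\succ0$ and $X=Ux$. Then $A'\succ0$ and*

$$M'=GMG,\qquad G=I-\gamma xx^\top,\qquad\gamma=\frac{\eta}{1+\eta\rho}.$$

Oja's method obeys the same recursion with $\gamma=\eta/(1+\eta)<1$ (see Xu and Li, 2026, Remark 1), so it never overshoots. For Krasulina's method, $\gamma$ depends on the residual and can be as large as $\eta$.

### 2.2 The stability threshold

Lemma 1 gives $\operatorname{tr}M'=\operatorname{tr}M-\gamma(2-\gamma)x^\top Mx$. For $\eta<2$ it follows that

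$$\mathbb E\operatorname{tr}M^t\le\Big(1-\frac{\eta(2-\eta)}{1+\eta}\lambda_k\Big)^t\operatorname{tr}M^0,$$

where $\lambda_k$ is the least eigenvalue of $\mathbb E\,xx^\top$. For $\eta>2$, each step near $\mathcal S$ multiplies $\det M$ by approximately $(\eta-1)^2>1$, so $\mathcal S$ is unstable.

From now on $\eta>2$, and we write

$$q=\frac2\eta\in(0,1),\qquad\beta=\frac12-\frac1\eta=\frac{1-q}2 .$$

## 3 Main results

**Loss measure.** We measure the distance to the isoclinic configuration in two ways.

**Definition 1 (Defect and potential).** Let $\mathrm{kl}(\beta\|b)=\beta\log\frac\beta b+(1-\beta)\log\frac{1-\beta}{1-b}$. Define

$$Z=2(\beta I-B),\qquad\Phi=\sum_{i=1}^k\mathrm{kl}(\beta\,\|\sin^2\theta_i),\qquad\Phi_*=\mathrm{kl}(\beta\,\|\tfrac12).$$

The *basin* is the set $\{\Phi\le\Phi_*\}$.

The eigenvalues of $Z$ are $\cos2\theta_i-2/\eta$, so (2) is the statement $Z^t\to0$.

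Call the law of $x$ *decomposable* if it is supported on $\mathcal V\cup\mathcal V^\perp$ for some subspace $\{0\}\ne\mathcal V\ne\mathbb R^k$. For example, a finite dataset that spans $\mathbb R^k$ is indecomposable unless it splits into two mutually orthogonal groups.

**Theorem 1 (Exponential convergence at every large learning rate).** *Let $\eta>2$, let the law of $x$ be indecomposable, and suppose $\Phi^0\le\Phi_*$. Then $\Phi^t$ is nonincreasing along every sample path, and*

$$\mathbb E\|Z^t\|_F^2\le Ce^{-ct},$$

*where $c,C>0$ depend only on $\eta$ and the law of $x$. With $\kappa=\min\{\mathbb E(x^\top Hx)^2:H=H^\top,\ \|H\|_F=1\}$, we also have*

$$\mathbb E\|Z^t\|_F^2\le2\exp\Big(-\frac{\kappa(\eta-2)^2}{3\eta^4}\,t\Big). \tag{4}$$

*Conversely, if the law is decomposable, there are starts with arbitrarily small $\Phi^0>0$ from which the principal angles never change.*

For a random start we use a small-ball condition: for some $L\ge2$,

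$$\mathbb P\big(|x^\top Hx|\le s\|H\|_F\big)\le\sqrt{Ls}\qquad\text{for all }s>0\text{ and symmetric }H\ne0. \tag{5}$$

A normalized Gaussian vector whose covariance has condition number $\chi$ satisfies (5) with $L=C_0k\chi$, where $C_0$ is an absolute constant (Appendix C.1).

**Theorem 2 (Random initialization).** *There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, let $W^0$ be an orthonormalized standard Gaussian matrix, and suppose that either*

- *(a) condition (5) holds and $2<\eta\le2+c/\log L$, or*
- *(b) $x$ is uniform on the sphere, $L=C_0k$, and $2<\eta\le c\sqrt{k/\log k}$.*

*Then the time $T$ of first entry into the basin satisfies*

$$\mathbb E\,T\le C\eta^6\beta^{-2}kL^2\log L\,\log d .$$

*From time $T$ on, (4) applies with $\kappa\ge1/(5L^2)$.*

When the rank and norm assumptions hold only approximately, no restriction on the start or on $\eta>2$ is needed.

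**Theorem 3 (Effectively low-rank data).** *Let $\eta>2$ and $X=Ux+\nu\xi$. Here $\xi$ is uniform in the unit ball of $\mathbb R^d$ and independent of $x$, and the law of $x$ dominates a positive multiple of the uniform law on the sphere. There are $C,\nu_0>0$, depending on $\eta$, $d$ and the law of $x$, such that for every $0<\nu\le\nu_0$ and every $W^0$,*

$$\mathbb E\|Z^t\|_F^2\le C\nu^2\qquad\text{for all }t\ge\exp\big(C\log^2(1/\nu)\big).$$

**Corollary 1.** *In the setting of Theorem 1 (indecomposable case) or Theorem 2, the following hold almost surely.*

1. *The limit (2) holds at an exponential rate, and the PCA objective tends to $\frac12-\frac1\eta$.*
2. *The angle of rotation per step tends to $\arccos(2/\eta)$, so $P^t$ does not converge.*
3. *If $k'=k$, the top-$k$ eigenspace of $\frac1n\sum_{t<n}P^t$ converges to $\mathcal S$.*

We make two observations. (a) The limit angle does not involve the spectrum of the data, and the rate in Theorem 1 does not involve $d$. (b) The effect is due to sampling. For uniform $x$, the full-batch version of (1) linearizes at $\mathcal S$ to multiplication by $1-\eta/k$, so it is still stable there throughout the range of Theorem 2(b).

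**Comparison between Theorem 1 and Tang (2019, Theorem 1).** (1) Both results give local exponential convergence with a constant step, but in disjoint ranges of $\eta$ and to different limits. (2) Tang's bound is conditional on an event of probability at least $1-\delta$, whereas our basin is invariant for every data sequence. (3) Tang needs only bounded norms, and we need equal norms.

### 3.1 Related Works

For data of exactly low rank, Zhang and Balzano (2016) proved global convergence of GROUSE with a greedy step, and Xu and Li (2026) proved geometric convergence of Oja's method from a random start. Balzano (2022) showed that these two methods agree after a change of step size. All these works concern convergence to $\mathcal S$. Lemma 1 and Section 2.2 are the corresponding facts for Krasulina's method. Tracking $\det A$, which is one half of our potential, is an idea of Zhang and Balzano.

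For deterministic gradient descent, Cohen et al. (2021) documented the edge of stability, and Damian et al. (2022) explained it by self-stabilization. Period-two orbits beyond the threshold were studied by Chen and Bruna (2022) and Ghosh et al. (2025). MacDonald et al. (2025) and MacDonald and Vidal (2026) proved exponential convergence to such orbits slightly above the threshold. Our case $k=1$ is a deterministic two-cycle of this kind. For $k\ge2$ the limiting motion is a random walk driven by noncommuting reflections.

For SGD, Andreyev and Beneventano (2024) and Liao et al. (2026) study how sharpness settles near the threshold. Chemnitz and Engel (2024) characterize the minima to which SGD can converge, and their regularity assumption includes the connectivity condition that we use. Steinerberger (2020) analyzed Kaczmarz's method with the step fixed at $2$ and recovered the solution by averaging. Item 3 of Corollary 1 borrows that idea. We know of no earlier result in which constant-step SGD keeps moving randomly around an unstable minimizer while its whole error spectrum converges to an explicit, distribution-free limit.

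**Open questions.** (1) We do not prove global convergence for all $\eta$ on noiseless data, and we do not know whether it holds. The waiting time in Theorem 3 diverges as $\nu\to0$. (2) It remains to describe the stationary behavior when $\|X\|$ varies substantially.

## 4 Sketch of analysis

Section 4.1 shows that $\Phi$ decreases unless the sample is more than $45^\circ$ away from $\hat{\mathcal S}$. Section 4.2 shows that the decrease stalls only at $Z=0$. Sections 4.3 and 4.4 bring the iterates into the basin, without and with noise. Complete proofs are in the appendices.

**Additional notations.** Put $z=x^\top Zx=a-\rho-q\in[-1-q,1-q]$ and

$$\sigma=\gamma-1=\frac{\eta a-1}{1+\eta\rho}=\frac{1+z}{1-z}.$$

Then $Gx=-\sigma x$, so $G$ is a reflection exactly when $z=0$. Also, $z\ge-q$ is equivalent to $\rho\le\frac12$.

### 4.1 Iteration-wise convergence result

**Proposition 1 (Exact change of the potential).** *Suppose $0\prec A\prec I$.*

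- *(V1) $\Phi'-\Phi=\psi(z)$, where $\psi(z)=\log(a+\sigma^2\rho)-2\beta\log|\sigma|$.*
- *(V2) If $z\ge-q$, then $\psi(z)\le-q^2z^2/3$.*

**Lemma 2 (Potential and defect).** *We have $\beta\min(\Phi,\beta)\le\|Z\|_F^2\le2\Phi$. In the basin, $B\preceq\frac12I$ and $\|Z\|_F^2\ge\beta^2\Phi$. Outside it, $\|Z\|_F^2\ge q^2\beta^2$.*

### 4.2 Reflections expose every defect

On a small dataset, $x^\top Zx$ can vanish at every sample although $Z\ne0$. The updates then conjugate $Z$ by reflections, and this reveals the defect within $k+1$ steps.

**Proposition 2.** *Let $R_i=I-2x^i(x^i)^\top$ and $v_j=R_1\cdots R_{j-1}x^j$. If the law of $x$ is indecomposable, then $J(H)=\sum_{j=1}^{k+1}\mathbb E(v_j^\top Hv_j)^2$ is a positive definite form on symmetric matrices.*

### 4.3 A supermartingale outside the basin

Outside the basin $\Phi$ can increase, and $\psi=+\infty$ at $a=1/\eta$. We add two corrections to $\Phi$. One accounts for this singularity a step in advance. The other decreases on samples with $\rho>\frac12$.

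**Proposition 3.** *In the setting of Theorem 2, put $\omega=q^4\beta^2/(180L^2)$. There is a function $V\ge0$ of $A$ such that $\mathbb EV^0\le C\eta^2k\log L\log d$ and*

$$\mathbb E[V^{t+1}\mid\mathcal F_t]\le V^t-\omega\qquad\text{on }\{t<T\}.$$

### 4.4 Reaching the basin with noise

**Proposition 4.** *There is $C=C(\eta,d)$ such that the following holds for all small $\nu>0$. From every $P$, some sequence of at most $C\log(1/\nu)$ inputs, each within $\nu/2$ of the unit sphere of $\mathcal S$, leads to $\Phi\le\Phi_*/16$.*

The noisy stream follows such a sequence closely after a wait of $\exp(O(\log^2(1/\nu)))$ steps. Leaving the basin again takes $\exp(\Omega(1/\nu))$ steps. This difference of time scales gives Theorem 3.

## A Proofs for Proposition 1

**Proof of Proposition 1.** We have $G^2=I+(\sigma^2-1)xx^\top$. By Lemma 1 and the rank-one determinant formula, for every $s>0$,

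$$\frac{\det(I+sM')}{\det(I+sM)}=1+(\sigma^2-1)\,x^\top sM(I+sM)^{-1}x,\qquad\frac{\det M'}{\det M}=\sigma^2. \tag{6}$$

Up to an additive constant, $\Phi=\log\det(I+M)-\beta\log\det M$. Since $M(I+M)^{-1}=B$, equation (6) with $s=1$ gives (V1).

Substituting $a=(1+q+z)/2$ and $\rho=(1-q-z)/2$ yields

$$\psi(z)=\log(1-2qz-z^2)-(1+q)\log(1-z)-(1-q)\log|1+z|.$$

Hence $\psi(0)=0$ and

$$\frac{d\psi}{dz}=-\frac{2(q+z)}{1-2qz-z^2}+\frac{2(q+z)}{1-z^2}=-\frac{4qz(q+z)}{(1-z^2)(1-2qz-z^2)}.$$

Because $1-2qz-z^2=1+q^2-(q+z)^2$, the last denominator lies in $(0,2]$ for $z\in[-q,1-q]$. Integrating from $0$ to $z$, on either side of $0$, gives

$$-\psi(z)\ge2q\Big(\frac{qz^2}2+\frac{z^3}3\Big)\ge\frac{q^2z^2}3.\qquad∎$$

We will also use two consequences of (3), both for the same vector $x$ that produced the update:

$$x^\top A'x=\frac{a(1+\eta\rho)^2}{1+\eta^2a\rho},\qquad x^\top Z'x=z\,\frac{1-\eta^2a\rho}{1+\eta^2a\rho}. \tag{7}$$

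### A.1 Auxiliary lemmas for Proposition 1

**Proof of Lemma 1.** Let $Q=I-UU^\top$. The least squared norm of a vector $w\in\hat{\mathcal S}$ with $U^\top w=y$ is $y^\top A^{-1}y$. Therefore

$$y^\top My=\min\{\|Qw\|^2:w\in\hat{\mathcal S},\ U^\top w=y\}. \tag{8}$$

The map $w\mapsto w'=w+\eta(X^\top w)r$ is a bijection from $\hat{\mathcal S}$ to $\hat{\mathcal S}'$, and $U^\top w'=(I+\eta Bxx^\top)U^\top w$. This matrix has determinant $1+\eta\rho>0$. So $U^\top$ maps $\hat{\mathcal S}'$ onto $\mathbb R^k$, which means $A'\succ0$.

Suppose $\eta a\ne1$. Then $G$ is invertible, and $w\mapsto\tilde w=w-\eta(X^\top w)p$ is a bijection of $\hat{\mathcal S}$. We have $w'=\tilde w+\eta(X^\top w)X$ and $X^\top w'=(1+\eta\rho)X^\top w$. It follows that

$$Q\tilde w=Qw',\qquad U^\top\tilde w=G\,U^\top w'.$$

By (8), $y^\top M'y=(Gy)^\top M(Gy)$ for all $y$. The case $\eta a=1$ follows by continuity in $\eta$. ∎

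**Proof of Lemma 2.** We use the standard bounds

$$2(\beta-b)^2\le\mathrm{kl}(\beta\|b)\le\frac{(\beta-b)^2}{b(1-b)}.$$

The first gives $\|Z\|_F^2\le2\Phi$ and $\Phi_*\ge q^2/2$. If every eigenvalue $b$ of $B$ lies in $[\beta/2,3/4]$, then $b(1-b)\ge3\beta/8$, and the second gives $\beta\Phi\le\|Z\|_F^2$. Otherwise some eigenvalue of $Z$ has absolute value at least $\beta$. This proves the first claim.

The function $\mathrm{kl}(\beta\|\cdot)$ is increasing on $[\beta,1)$, so $B\preceq\frac12I$ in the basin. The remaining claims follow from $q^2/2\le\Phi_*\le1$ and $\beta\le\frac12$. ∎

## B Proofs for Theorem 1

**Proof of Proposition 2.** Join two points of the support of $x$ when they are not orthogonal. By indecomposability, the support spans $\mathbb R^k$ and this graph is connected.

Let $y_1,\dots,y_j$ be a shortest path between two support points. Then $y_i\perp y_l$ whenever $|i-l|\ge2$. The vector $y_{i+1}$ is orthogonal to $y_1,\dots,y_{i-1}$ but not to $y_i$, so $y_1,\dots,y_{j-1}$ are linearly independent. Hence $j\le k+1$.

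Suppose $J(H)=0$. By continuity, $v_j^\top Hv_j=0$ for every choice of $j\le k+1$ support points. In particular $y^\top Hy=0$ on the support. We show $y_1^\top Hy_j=0$ by induction on the graph distance $j-1$.

Along a shortest path, $v_j=\sum_ic_iy_i$ with $c_j=1$ and $c_i=-2c_{i+1}\langle y_i,y_{i+1}\rangle\ne0$. Every pair of its vertices other than $(y_1,y_j)$ is at a smaller distance. So the induction hypothesis gives

$$0=v_j^\top Hv_j=2c_1\,y_1^\top Hy_j .$$

Since the support spans $\mathbb R^k$, we conclude that $H=0$. ∎

**Proof of Theorem 1.** In the basin $\rho\le\frac12$ for every sample. By Proposition 1, $\Phi'\le\Phi-q^2z^2/3$, so the basin is invariant. By Lemma 2,

$$\mathbb E[\Phi^{t+1}\mid\mathcal F_t]\le(1-q^2\beta^2\kappa/3)\,\Phi^t. \tag{9}$$

Since $q^2\beta^2=(\eta-2)^2/\eta^4$ and $\Phi^0\le1$, this proves (4).

We now allow $\kappa=0$. Let $R=I-2xx^\top$. In the basin,

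$$\|G-R\|=\frac{2|z|}{1-z}\le\eta|z|,\qquad\|G\|\le\eta-1,\qquad\|M\|\le1,$$

so $\|M'-RMR\|\le\eta^2|z|$. The map $M\mapsto(I+M)^{-1}$ is $1$-Lipschitz on positive semidefinite matrices. Therefore $\|Z'-RZR\|\le2\eta^2|z|$.

Let $z_j$ be the value of $z$ at step $j$, and put $m=k+1$. Iterating the last bound gives

$$|z_j-v_j^\top Z^0v_j|\le2\eta^2\sum_{i<j}|z_i|,\qquad\text{and hence}\qquad J(Z^0)\le4\eta^4m^2\,\mathbb E\sum_{j\le m}z_j^2 .$$

By Proposition 2 and Lemma 2, there is $c_1>0$ with

$$\mathbb E\Phi^m\le\Phi^0-\frac{q^2J(Z^0)}{12\eta^4m^2}\le(1-c_1)\Phi^0 .$$

Applying this to successive blocks of $m$ steps proves exponential convergence.

For the converse, suppose the support lies in $\mathcal V\cup\mathcal V^\perp$. Choose a small symmetric $Z^0\ne0$ that maps $\mathcal V$ into $\mathcal V^\perp$ and $\mathcal V^\perp$ into $\mathcal V$. Then $z=0$ for every sample, so $Z^1=R_1Z^0R_1$. The reflection preserves both subspaces, so $Z^1$ has the same form and the same spectrum as $Z^0$. The claim follows by induction. ∎

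**Proof of Corollary 1.** Markov's inequality and the Borel–Cantelli lemma show that $Z^t\to0$ exponentially, almost surely. This is item 1. The rotation angle tends to $\arctan(\eta\sqrt{\beta(1-\beta)})=\arccos q$, which is item 2.

For item 3, let $Y=QPU$. Then $Qp=-Qr=Yx$, and (3) gives

$$Y'-Y=-Yxx^\top\,\frac{\eta(A-B)+\eta^2(aB+\rho A)}{1+\eta^2a\rho}.$$

The fraction tends to $2I$ as $Z\to0$. Average this identity over $t<n$. The left side telescopes, and the strong law for bounded martingale differences gives $\big(\frac1n\sum_{t<n}Y^t\big)\mathbb E\,xx^\top\to0$.

Since $\mathbb E\,xx^\top\succ0$, the averaged projector is asymptotically block diagonal. Its block on $\mathcal S$ tends to $(1-\beta)I$. Its block on $\mathcal S^\perp$ has norm at most $\beta+o(1)$, because $\|QPQ\|=\|B\|$ when $k'=k$. As $\beta<1-\beta$, item 3 follows. ∎

## C Proofs for Theorem 2

In this appendix all constants are absolute, and $\varepsilon=1/\eta$. Condition (5) implies

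$$\kappa\ge\int_0^{1/L}2s(1-\sqrt{Ls})\,ds=\frac1{5L^2}.$$

So by Lemma 2, outside the basin,

$$\mathbb E_x\,q^2z^2/12\ge3\omega. \tag{10}$$

Define $\delta$ by $104\sqrt{\eta L}\,\delta^{1/8}=\omega$, and put

$$\ell=\log_+\frac{\delta}{|a-\varepsilon|},\qquad\Xi(A)=\mathbb E_x\,\ell,\qquad\Lambda=2\beta\log\frac2\delta\le C\beta\log\frac{\eta L}\beta .$$

Since $|\sigma|=|a-\varepsilon|/(\rho+\varepsilon)$ and $2\beta\le1$,

$$-2\beta\log|\sigma|\le\Lambda+\ell. \tag{11}$$

With $\mu=(1-\varepsilon)/2$, define also

$$\Psi=\max_{u\ge0}\big[\log\det(I+M)-\log\det(I+e^{-u}M)-k\mu u\big].$$

Then $0\le\Psi\le-\log\det A$. The next two lemmas are proved in Appendix C.1.

**Lemma 3.** *Assume (5) and $k\ge2$. For every $0\prec A\prec I$, we have $\mathbb E_x\,\Xi(A')\le\omega$.*

**Lemma 4.** *Let $x$ be uniform, $\eta\le k/8$ and $0\prec A\prec I$. Then $\Psi'-\Psi\le2\log\eta$ always. Moreover, there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le2k\exp(-c_1k/\eta^2)$ on which*

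$$\Psi'-\Psi\le-\frac{q^2}{18}\,\mathbf 1\{z<-q\}.$$

**Proof of Proposition 3.** We take $V=\Phi+\Xi+K\Psi$, with $K$ chosen below.

*Case (a).* Put $K=0$. There is an absolute $c_a>0$ such that $\eta\le2+c_a/\log L$ implies $q\ge\frac12$ and $\Lambda\le\frac14$. If $z<-q$, then $|\sigma|\le\frac13$ and $\rho>\frac12$, so $a+\sigma^2\rho\le\frac59$. By (11),

$$\psi\le\log\tfrac59+\tfrac14+\ell\le-\tfrac13+\ell .$$

Together with (V2) and $z^2\le4$, this gives $\psi\le-q^2z^2/12+\ell$ for all $z$. By (10) and Lemma 3, outside the basin,

$$\mathbb E_xV'-V\le(-3\omega+\Xi)+(\omega-\Xi)=-2\omega .$$

*Case (b).* By case (a), we may assume $\eta>2+c_a/\log L$, so that $1/\beta\le C\log k$. For small $c$ we also have $\eta\le k/8$. Put

$$K=18(\Lambda+2)/q^2\le C\eta^2\log L .$$

If $z<-q$, then $|\sigma|\le1$, so $\psi\le\Lambda+\ell$. Hence, for all $z$,

$$\psi\le-q^2z^2/3+(\Lambda+2)\mathbf 1\{z<-q\}+\ell .$$

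By Lemma 4,

$$\psi+K(\Psi'-\Psi)\le-q^2z^2/3+\ell+(\Lambda+2+2K\log\eta)\mathbf 1_{\mathcal E^c}.$$

Here $(\Lambda+2+2K\log\eta)/\omega\le k^{C_1}$, with $C_1$ independent of $c$. Also $\mathbb P(\mathcal E^c)\le2k^{1-c_1/c^2}\le k^{-C_1}$ when $c$ is small. So the last term has mean at most $\omega$. By (10) and Lemma 3, $\mathbb E_xV'-V\le-\omega$ outside the basin.

*The initial value.* Let $\Gamma$ be a standard Gaussian $d\times k$ matrix, and let $\Gamma_1$ consist of its first $k'$ rows. By rotation invariance, $\det A^0$ has the law of $\det(\Gamma_1^\top\Gamma_1)/\det(\Gamma^\top\Gamma)$. Each of these determinants is a product of $k$ chi-square variables with between $1$ and $d$ degrees of freedom. Thus $\mathbb E[-\log\det A^0]\le Ck\log d$. The same bound holds for $B^0$, using the other $d-k'$ rows. This controls $\Psi^0$ and $\Phi^0\le-\log\det A^0-\log\det B^0$.

The variable $x^\top A^0x$ is $\mathrm{Beta}(k'/2,(d-k')/2)$. Both parameters are at least $1$, so its density is at most $Cd$. Hence $\mathbb E\,\Xi(A^0)\le C\log d$, and the bound on $\mathbb EV^0$ follows.

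Finally, $\Xi(A)<\infty$ forces $\sigma\ne0$ almost surely. By induction using Lemmas 1 and 3, $0\prec A^t\prec I$ for all $t$ almost surely. So the estimates above apply at every step before $T$. ∎

**Proof of Theorem 2.** By Proposition 3, $V^{t\wedge T}+\omega(t\wedge T)$ is a supermartingale. Since $V\ge0$, we get $\mathbb ET\le\mathbb EV^0/\omega$, which is the stated bound. The last assertion follows from (9) and the strong Markov property. ∎

### C.1 Auxiliary lemmas for Theorem 2

**Proof of Lemma 3.** We first show that for all $s>0$,

$$\mathbb P(\|A'-\varepsilon I\|_F\le s)\le12\sqrt{\eta L}\,s^{1/6}. \tag{12}$$

We may assume $s\le\varepsilon/8$, since otherwise the right side exceeds $1$.

Suppose $\lambda_{\max}(A)-\lambda_{\min}(A)>\varepsilon/8$. By (7),

$$x^\top A'x-\varepsilon=\frac{f(a)}{a(1-a)+\varepsilon^2},\qquad f(a)=a(1-a+\varepsilon)^2-\varepsilon\big(a(1-a)+\varepsilon^2\big).$$

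The denominator is at most $1$, and $f$ is a monic cubic. So on the event in (12), $a$ is within $s^{1/3}$ of the real part $\zeta$ of one of its three roots. Since $\|A-\zeta I\|_F\ge\varepsilon/16$, condition (5) bounds each of the three probabilities by $4\sqrt{\eta L}\,s^{1/6}$.

Suppose instead that $\lambda_{\max}(A)-\lambda_{\min}(A)\le\varepsilon/8$. For a unit vector $y\perp x$ we have $y^\top M'y=y^\top My$. So the convex hulls of the spectra of $M$ and $M'$ intersect, and the same holds for $A$ and $A'$. On the event in (12), this gives $|a-\varepsilon|\le\varepsilon/4$, and hence $|\sigma|\le2\varepsilon/7$. But then (7) gives

$$x^\top A'x=(1+\sigma^2\rho/a)^{-1}\ge0.9>\varepsilon+s .$$

So the event is empty in this case, and (12) is proved.

Now let $\tilde x$ be an independent copy of $x$. Applying (12) with $s=v^{3/4}$, and then (5), gives

$$\mathbb P(|\tilde x^\top A'\tilde x-\varepsilon|\le v)\le13\sqrt{\eta L}\,v^{1/8}.$$

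Put $v=\delta e^{-y}$ and integrate over $y>0$. This yields $\mathbb E_x\,\Xi(A')\le104\sqrt{\eta L}\,\delta^{1/8}=\omega$. ∎

**Proof of Lemma 4.** Let $B_u=e^{-u}M(I+e^{-u}M)^{-1}$, so that $B_0=B$ and $B_u$ decreases in $u$. The bracket defining $\Psi$ has derivative $\operatorname{tr}B_u-k\mu$. Hence $\Psi=0$ if $\operatorname{tr}B\le k\mu$, and a maximizer $u$ always satisfies $\operatorname{tr}B_u\le k\mu$.

The matrix $M'$ has the same spectrum as $M^{1/2}G^2M^{1/2}$, which is a rank-one perturbation of $M$. By interlacing,

$$|\operatorname{tr}B_u'-\operatorname{tr}B_u|\le1\qquad\text{for all }u\ge0. \tag{13}$$

Let $u_*$ be a maximizer for $M'$, and put $\rho_*=x^\top B_{u_*}x\le\rho$. Using $u_*$ as a trial value for $M$, and applying (6), we get

$$\Psi'-\Psi\le\log\frac{1+(\sigma^2-1)\rho}{1+(\sigma^2-1)\rho_*}.$$

If $z>0$, then $1<\sigma\le\eta-1$, and the right side is at most $2\log\eta$. If $z\le0$, then $|\sigma|\le1$, and

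$$\Psi'-\Psi\le-(1-\sigma^2)(\rho-\rho_*)\le0. \tag{14}$$

Let $\Pi_j$ project onto the top $j$ eigenvectors of $M$, and define

$$\mathcal E=\{|x^\top\Pi_jx-j/k|\le\varepsilon/8\text{ for all }j\le k\}.$$

A $2$-Lipschitz function on the unit sphere deviates from its mean by more than $s$ with probability at most $2e^{-cks^2}$ (Vershynin, 2018, Theorem 5.1.4). A union bound gives the claimed estimate of $\mathbb P(\mathcal E^c)$.

Each $B_u$ is a nonnegative combination of the $\Pi_j$ with total weight at most $1$. So on $\mathcal E$ we have $|x^\top B_ux-\operatorname{tr}B_u/k|\le\varepsilon/8$ for all $u$ simultaneously. We combine this with (13) and $1/k\le\varepsilon/8$. On $\mathcal E$ there are three cases.

- If $z>0$, then $\rho<\beta$, so $\operatorname{tr}B'/k\le\beta+\varepsilon/4<\mu$. Thus $\Psi'=0\le\Psi$.
- If $-q\le z\le0$, then (14) gives $\Psi'\le\Psi$.
- If $z<-q$, then $\rho>\frac12$, while $\rho_*\le\mu+\varepsilon/4=\frac12-q/8$. Also $1-\sigma^2=-4z/(1-z)^2\ge4q/9$. So (14) gives $\Psi'-\Psi\le-q^2/18$. ∎

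**Condition (5) for normalized Gaussians.** For a nonzero polynomial $f$ of degree at most $2$ in a standard Gaussian vector $g$, Carbery and Wright (2001, Theorem 8) give $\mathbb P(|f|\le s(\mathbb Ef^2)^{1/2})\le C\sqrt s$. We have $\mathbb E(g^\top Hg)^2\ge2\|H\|_F^2$. The direction $y=g/\|g\|$ is independent of $\|g\|$, and $\|g\|^2\le2k$ with probability at least $\frac12$. Hence

$$\mathbb P(|y^\top Hy|\le s\|H\|_F)\le2\,\mathbb P(|g^\top Hg|\le2ks\|H\|_F)\le\sqrt{C_0ks}.$$

For $x=\Sigma^{1/2}y/\|\Sigma^{1/2}y\|$, apply this to $\Sigma^{1/2}H\Sigma^{1/2}$. Its Frobenius norm is at least $\lambda_{\min}(\Sigma)\|H\|_F$, and $\|\Sigma^{1/2}y\|^2\le\lambda_{\max}(\Sigma)$. This gives $L=C_0k\chi$.

## D Proofs for Theorem 3

Here constants may depend on $\eta$, $d$ and the law of $x$, and $\nu$ is small.

**Proof of Proposition 4.** We first move the angles away from $0$ and $\pi/2$, and then adjust them one at a time.

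*Step 1.* Take unit vectors $\hat p\in\hat{\mathcal S}$ and $\hat r\perp\hat{\mathcal S}$. The input $s(\hat p+\hat r)$ rotates $\hat p$ toward $\hat r$ by $\arctan(\eta s^2)$. By rotating principal vectors, $k'$ unrestricted inputs can therefore reach any $k'$-dimensional subspace whose angles to $\hat{\mathcal S}$ are all below $\pi/2$. These subspaces form an open set, so one of them has $\det A\det B>0$.

By (3), the value of $\det A\det B$ after $k'$ steps is a ratio $F/F_0$ of polynomials in $(P,X^1,\dots,X^{k'})$, with $F_0>0$ everywhere. We have just shown that $F(P,\cdot)$ is not the zero polynomial for any projector $P$ of rank $k'$.

Fix a unit vector $e\in\mathcal S$ and expand $F(P,\cdot)$ around $(e,\dots,e)$. By compactness, some coefficient has absolute value at least $c$, uniformly in $P$. By rescaling and equivalence of norms on polynomials of bounded degree, some inputs within $\nu/2$ of $e$ give $\det A\det B\ge c\nu^{\deg F}$. After these inputs, $|\log\tan\theta_i|\le C\log(1/\nu)$ for all $i$.

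*Step 2.* Fix an orthonormal eigenbasis of $M$. Let $x$ be one of its vectors, with angle $\theta$. By Lemma 1, the input $Ux$ multiplies $\tan\theta$ by $|\sigma|$ and preserves the eigenbasis and the other angles. By (7), it does not increase $|z|$.

Feed this input repeatedly, with one exception. If $|\eta a-1|<\nu/4$, feed $(1+\nu/2)Ux$ instead. This amounts to using the rate $\tilde\eta=\eta(1+\nu/2)^2$, for which $\tilde\eta a-1\in[\nu/2,2\nu]$. The new angle is then of order $\nu$. From then on $|z|\le1-q$, so $\eta a-1=(1+z)/q\ge1$ and the exception does not recur. Every multiplier of $\tan\theta$ thus lies in $[c\nu,C]$.

We have $|\sigma|\to\eta-1>1$ as $\theta\to0$, and $|\sigma|\to1/(1+\eta)<1$ as $\theta\to\pi/2$. So there is a constant $\tau>0$ such that each step taken from $\theta\notin[\tau,\pi/2-\tau]$ is ordinary and lowers $|\log\tan\theta|$ by at least $c$.

A step taken from inside this interval raises $|\log\tan\theta|$ by at most $C\log(1/\nu)$. Unless it is the exceptional step, it also shrinks $|z|$ by a fixed factor, by (7). Hence $|z|$ falls below any prescribed constant after $O(1)$ steps inside the interval and $O(\log(1/\nu))$ steps outside it. Doing this for each of the $k$ eigenvectors gives $\Phi\le\Phi_*/16$. ∎

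**Proof of Theorem 3.** Put $h=\sqrt\Phi$ and $h_*=\sqrt{\Phi_*}$. On the compact convex set $\{A:\Phi\le2\Phi_*\}$ we have $\|\nabla\Phi\|_F\le C\|Z\|_F\le Ch$, so $h$ is Lipschitz there. The update (3) is Lipschitz in $(P,X)$ for $\|X\|\le2$.

*Entering.* By these Lipschitz bounds, there is a constant $C_1\ge2$ such that perturbing each input in Proposition 4 by at most $s=\nu^{C_1}$ still leads to $h\le h_*/2$. A sample falls within $s$ of a prescribed input with probability at least $cs^{2d}$. So from any state, the set $\{h\le h_*/2\}$ is reached within $C\log(1/\nu)$ steps with probability at least $\exp(-C\log^2(1/\nu))$. By repetition, there is an integer $N\le\exp(C\log^2(1/\nu))$, which we may take larger than $1/\nu$, such that this set is reached within $N$ steps with probability at least $1-\nu^2$.

*Staying.* Suppose $h^0\le h_*/2$, and let $\mathcal G_t=\{h^i\le h_*\text{ for all }i\le t\}$. From a state in the basin, let $\tilde h$ be the value that the noiseless input $Ux$ would produce. The assumption on $x$ gives $\kappa>0$. By Proposition 1 and (9), there are $c_2\in(0,1)$ and $C_2$ with

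$$0\le\tilde h\le h,\qquad\mathbb E_x\tilde h^2\le(1-c_2)^2h^2,\qquad h'\le\tilde h+C_2\nu .$$

Minkowski's inequality and induction give

$$\big(\mathbb E[(h^t)^2\mathbf 1_{\mathcal G_t}]\big)^{1/2}\le(1-c_2)^th_*+C_2\nu/c_2. \tag{15}$$

To bound the exit probability we use an exponential moment, as Balsubramani et al. (2013) and Tang (2019) do. Put $\lambda=c_2/(C_2\nu)$. By convexity, $\mathbb E_xe^{\lambda\tilde h}\le c_2+(1-c_2)e^{\lambda h}$, and hence $\mathbb Ee^{\lambda h'}\le e^{\lambda h}+3$. Stopping at the first exit from the basin gives

$$\mathbb P(\mathcal G_t^c)\le(1+3t)\,e^{-\lambda h_*/2}. \tag{16}$$

*Conclusion.* Let $t\ge2N$. With probability at least $1-\nu^2$, the iterates visit $\{h\le h_*/2\}$ during $[t-2N,t-N]$. Apply (15) and (16) from the first such visit. Since $\|Z\|_F^2\le\min(2h^2,4k)$,

$$\mathbb E\|Z^t\|_F^2\le2\big((1-c_2)^Nh_*+C_2\nu/c_2\big)^2+4k\big(\nu^2+(1+6N)e^{-\lambda h_*/2}\big)\le C\nu^2 .\qquad∎$$
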